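# Optimal Data-Length Exponents for Block Sparse Recovery of Periodic Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of periodic signals with periods at most $P$ is block sparse in a nested periodic dictionary (NPD). We determine, up to a factor $P^{o(1)}$, how many consecutive samples are needed to recover it by minimizing a sum of block norms, when the dictionary and the norms are chosen optimally. The answer depends on a bound $\kappa$ on the peak-to-mean ratio of the Fourier magnitudes within each block. For a fixed bound $m\ge2$ on the number of hidden periods and $20\le\kappa\le P$, the optimal data length is $P^{2+o(1)}(\kappa/P)^{1/(m-1)}$. If the norms may be random and each mixture must be recovered with probability $2/3$, it is $\kappa P^{1+o(1)}$. Both lengths are attained by explicit cone programs on the Farey dictionary, with no frequency separation assumed. The randomized program also identifies the hidden periods in Gaussian noise at unit signal-to-noise ratio per component. In that setting no estimator has a better exponent when $m$ grows slowly with $P$. Without a restriction on $\kappa$, recovering all two-period mixtures takes at least $N/2-4$ samples for every NPD and all block norms, where $N\sim3P^2/\pi^2$ is the number of atoms.

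**Index Terms:** Nested periodic dictionary, block sparsity, Farey dictionary, data length, support recovery.

## I. Introduction

Signals in fields such as genomics and neural engineering are often modeled as mixtures

$$y(n)=y_1(n)+\dots+y_m(n),$$

where each $y_i$ has an unknown integer period at most $P$. Tenneti and Vaidyanathan [2] introduced nested periodic dictionaries (NPDs) to estimate these hidden periods. An NPD has one block of atoms for each candidate period, and the blocks used by a mixture reveal its periods.

Saidi and Atia [1] derived coherence conditions under which basis pursuit (BP) and orthogonal matching pursuit find the correct support in an NPD. Their conditions are evaluated numerically for a given dictionary and data length $L$. They found that the Farey dictionary [3] meets them over a wider range than the Ramanujan dictionary, observed a gap between the conditions and actual performance, and left block sparse recovery open. These points lead to one question: *how many samples does convex recovery need, with the best dictionary and the best block penalty?*

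Two scales compete. A mixture has at most $mP$ parameters, which suggests a length linear in $P$. However, two coprime periods near $P$ have harmonics about $1/P^2$ apart, so guarantees based on frequency separation require a quadratic length. We show that the answer is governed by the ratio $\kappa\in[1,P]$ of the largest to the mean Fourier magnitude within a block. Our contributions are as follows.

- We give an explicit block norm that recovers all mixtures with at most $m$ hidden periods and ratio at most $\kappa$ from $P^{2+o(1)}(\kappa/P)^{1/(m-1)}$ samples, for fixed $m\ge2$.
- We show that a randomized version recovers each such mixture from $\kappa P^{1+o(1)}$ samples with high probability. The signal, the dictionary and the sampling times are deterministic. Only the penalty is random.
- We prove that, for $\kappa\ge20$, both exponents are optimal over all NPDs and all block norms. With no restriction on $\kappa$, essentially half as many samples as atoms are always needed.
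- We establish support recovery in bounded and Gaussian noise, and a lower bound in Gaussian noise that applies to every estimator.

**Table I.** Exponent $a$ in $L=P^{a+o(1)}$, for $\kappa=20$.

| Penalty | $m=2$ | Fixed $m\ge2$ | Status |
|---|---|---|---|
| $\ell_1$ (BP), Farey dictionary | $2$ | $2$ | necessary |
| $\ell_{2,1}$, Farey dictionary | $3/2$ | $2-\frac1{2(m-1)}$ | necessary |
| Best NPD and fixed block norms | $1$ | $2-\frac1{m-1}$ | necessary and sufficient |
| Best NPD and random block norms | $1$ | $1$ | necessary and sufficient |

### A. Notation and paper organization

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, $\mathbb P=\{1,\dots,P\}$ with $P\ge3$, and $\|t\|$ for the distance from $t$ to the nearest integer. The set $\mathcal F_q$ consists of the $\phi(q)$ reduced fractions in $[0,1)$ with denominator $q$, and $N=\sum_{q\le P}\phi(q)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put

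$$\ell=(1+\log P)\max_{d\le P}\frac d{\phi(d)}.$$

We use the standard facts that $\ell=O(\log P\log\log P)$ and that every $p\le P$ has $P^{o(1)}$ divisors [16].

Section II reviews earlier work and NPDs. Section III states the results, and Section IV discusses them. The proofs are in the appendices.

## II. Background and Preliminaries

### A. Sparse recovery and resolution

Identifiability of hidden periods from exact data was studied in [4]. With exact data, Prony's method recovers a mixture from $2mP$ samples, but recovery of clustered frequencies is unstable in noise [12], [13]. Weighted $\ell_1$ and mixed $\ell_{2,1}$ programs for NPDs were proposed in [2]. Chen and Wu [5] proved robustness results for a weighted $\ell_1$ program on the Ramanujan dictionary. Block penalties are also used in multi-pitch estimation [7]. The general guarantees of [6] require incoherent blocks, whereas the blocks of neighboring periods near $P$ contain nearly parallel vectors when $L\ll P^2$.

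Candès and Fernandez-Granda [8] showed that $\ell_1$-type minimization recovers frequencies separated by a constant multiple of $1/L$. Converse results for that penalty, based on polynomial inequalities, appear in [10], [11]. Our converse results must handle arbitrary norms, and hence polynomials bounded by an arbitrary envelope.

We borrow several tools. Dual certificates built from Fejér-type kernels come from [8]. Multiplying one factor for each separated subset of the support is an idea used for positive sources in [9]. Polynomials that oscillate between prescribed envelopes are classical [14]. Our noise constraint is of the Dantzig selector type [15], and Theorem 8 adapts the divided-difference argument of [12], [13].

### B. Nested periodic dictionaries

Let $\mathcal V_p$ be the space of $p$-periodic sequences, over $\mathbb R$ or $\mathbb C$, and let $\mathcal V=\sum_{p\le P}\mathcal V_p$. Each $y\in\mathcal V$ has a unique expansion

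$$y(n)=\sum_{q\le P}\ \sum_{\theta\in\mathcal F_q}x_\theta\,e(n\theta).\tag{1}$$

We write $\mathbf x_q=(x_\theta)_{\theta\in\mathcal F_q}$. On $0\le n<L$, equation (1) reads $\mathbf y=\mathbf K\mathbf x$, where $\mathbf K$ is the Farey dictionary with unnormalized columns. The quantity $\|\mathbf x_q\|_2^2$ is the power of $y$ in the $q$-th Ramanujan subspace.

The set $\mathcal T$ of hidden periods consists of the elements of $\{q:\mathbf x_q\ne0\}$ that are maximal under divisibility. Following [1], $D_{\mathcal T}$ is the set of divisors of elements of $\mathcal T$, and $S_{\mathcal T}=\bigcup_{d\in D_{\mathcal T}}\mathcal F_d$.

In a general NPD, the atoms of block $q$ form a basis of a subspace $\mathcal N_q$, with $\mathcal V_p=\bigoplus_{q|p}\mathcal N_q$ for all $p\le P$ [2]. Counting dimensions gives $\mathcal V=\bigoplus_{q\le P}\mathcal N_q$. We denote the associated projections by $\Pi_q$. They need not be orthogonal.

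### C. Period estimation via block pursuit

Given an NPD and a norm $R_q$ on each $\mathcal N_q$, we call the following program *block pursuit*:

$$\min_{z\in\mathcal V}\ \Omega(z):=\sum_{q\le P}R_q(\Pi_qz)\quad\text{subject to}\quad z(n)=y(n),\quad 0\le n<L.\tag{2}$$

It includes BP on any NPD, with any column weights, and all mixed $\ell_{r,1}$ programs. We say that (2) *recovers* $y$ if $y$ is its unique minimizer, and *weakly recovers* $y$ if $y$ is a minimizer.

Suppose $L\ge|S_{\mathcal T}|$ and weak recovery fails. Then every minimizer uses a block outside $D_{\mathcal T}$, because $\mathbf K_{S_{\mathcal T}}$ is a Vandermonde matrix of full column rank. In this case the program reports a spurious period.

## III. Problem Setup and Main Results

**Definition 1 (Flat mixtures).** For $1\le\kappa\le P$, a mixture is *$\kappa$-flat* if

$$\|\mathbf x_d\|_\infty\le\kappa\,\frac{\|\mathbf x_d\|_1}{\phi(d)}\qquad\text{for all }d\le P.$$

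The class $\mathcal Y(m,\kappa)$ consists of the $\kappa$-flat mixtures in $\mathcal V$ with at most $m$ hidden periods.

Flatness is a property of the signal and does not depend on the NPD. It leaves the phases and the relative strengths of the blocks unrestricted. Every mixture is $P$-flat.

**Example 1.** A sum of impulse trains with pairwise coprime periods is $1$-flat. A real waveform of prime period $p$ with $H<p/2$ equally strong harmonics has ratio $(p-1)/(2H)$.

**Example 2.** If the components are independent and each has i.i.d. Gaussian samples over one period, the mixture is $C\log P$-flat with probability $1-O(1/P)$. The inequality is automatic for blocks with $\phi(d)\le C\log P$. For larger blocks it follows from Gaussian tail bounds on the maximum and the mean.

**Definition 2 (Optimal data lengths).** $L_{\rm det}$ is the least $L$ for which some NPD and some norms recover every $y\in\mathcal Y(m,\kappa)$. $L_{\rm rand}$ is the least $L$ for which some NPD and some distribution over norms recover each $y\in\mathcal Y(m,\kappa)$ with probability at least $2/3$. These choices may depend on $P,m,\kappa,L$, but not on $y$.

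**Theorem 1 (Optimal exponents).** *Fix $m\ge2$. As $P\to\infty$, uniformly for $20\le\kappa\le P$,*

$$L_{\rm det}=P^{2+o(1)}\left(\frac\kappa P\right)^{1/(m-1)},\qquad L_{\rm rand}=\kappa P^{1+o(1)}.$$

Theorem 1 follows from Theorems 3 and 4 below.

### A. Exact recovery guarantees in the noise-free case

We use the Farey dictionary. For a probability distribution $\mu_q$ on $\mathcal F_q$, define the norm

$$R_q(\mathbf z_q)=\max\Big\{\|\mathbf z_q\|_\infty,\ \ 2\kappa\sum_{\theta\in\mathcal F_q}\mu_q(\theta)|z_\theta|\Big\}.\tag{3}$$

With these norms, (2) is a second-order cone program. The first term makes it expensive to open a new block, even for a single tone. On a flat block that $\mu_q$ represents well, the second term dominates, so changing one coefficient has marginal cost only $2\kappa\mu_q(\theta)$. Little is then saved by moving a few unresolved tones into incorrect blocks.

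The next quantity plays the role that nested periodic coherence plays in [1].

**Definition 3 (Leakage).** Let $L\ge4mP$ and $h=\lfloor L/(4mP)\rfloor$. Put $\gamma(t)=1/(2\|t\|)$ for $t\notin\mathbb Z$, and $\gamma(t)=1$ for $t\in\mathbb Z$. The *amplification* at $\theta$ and the *leakage* of $\mathcal T$ are

$$A_{\mathcal T}(\theta)=\prod_{p\in\mathcal T}\max\Big\{1,\frac{\gamma(p\theta)}h\Big\},$$

$$\chi_{\mathcal T}=\max_{q\le P}\sum_{d\in D_{\mathcal T}}\sum_{\theta\in\mathcal F_d}\mu_d(\theta)\,A_{\mathcal T}(\theta)\min\Big\{1,\frac{\gamma(q\theta)}h\Big\}.$$

**Theorem 2 (Recovery condition).** *Let $L\ge4mP$, and let $y\in\mathcal Y(m,\kappa)$ have hidden periods $\mathcal T$. Suppose that*

$$16\kappa\chi_{\mathcal T}\le1\qquad\text{and}\qquad\sum_{\theta\in\mathcal F_d}\mu_d(\theta)|x_\theta|\ge\frac{\|\mathbf x_d\|_1}{2\phi(d)}\quad\text{for all }d\in D_{\mathcal T}.\tag{4}$$

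*Then block pursuit with the norms (3) recovers $y$.*

From now on, $\Delta$ is an upper bound on $|D_{\mathcal T}|$. One can always take $\Delta=mP^{o(1)}$, and $\Delta=m+1$ suffices for prime periods.

**Theorem 3 (Sufficient data lengths).** *Let $m\ge2$ and $y\in\mathcal Y(m,\kappa)$.*

*(a) If every $\mu_q$ is uniform, then (4) holds whenever*

$$L\ge256\,m^2\Delta\ell\,P^2(\kappa/P)^{1/(m-1)}.$$

*(b) Independently for each $q$, draw $J=\lceil32\kappa\log P\rceil$ i.i.d. uniform points of $\mathcal F_q$, and let $\mu_q$ be their empirical distribution. For $0<\eta\le1$, condition (4) holds with probability at least $1-\eta-7/P$ whenever*

$$L\ge264\,\eta^{-1}m^2\Delta\ell\,\kappa P\log P.$$

We call the points drawn in (b) *pilots*. Only the pilots need to be resolved from the other active frequencies. The remaining frequencies may cluster arbitrarily, and their coefficients are still recovered exactly.

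### B. Converse bounds for all NPDs

In this subsection, $P$ exceeds an absolute constant and $2\le m\le\log P$. Since $\mathcal Y(m,\kappa)$ grows with $m$, each bound remains necessary for all larger numbers of periods.

**Theorem 4 (Necessary data lengths).** *Fix any NPD, and let $20\le\kappa\le P$.*

*(a) If some block norms weakly recover every $y\in\mathcal Y(m,\kappa)$, then*

$$L\ge\frac{cP^2}{m\log^2P}\left(\frac\kappa P\right)^{1/(m-1)}.$$

*(b) If some random block norms weakly recover each $y\in\mathcal Y(2,\kappa)$ with probability at least $2/3$, then $L\ge c\,\kappa P/\log P$.*

Thus, for $m\ge3$ and bounded $\kappa\ge20$, a nearly linear length is possible only with a random penalty. The proof also shows that the customary penalties are suboptimal even for two periods.

**Corollary 5.** *On the Farey dictionary, let $R_q(\mathbf z_q)=\lambda_q\|\mathbf z_q\|_r$, with $1\le r<\infty$ and arbitrary $\lambda_q>0$. Weak recovery of every $y\in\mathcal Y(m,2)$ requires*

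$$L\ge \frac{c\,P^{2-(1-1/r)/(m-1)}}{m\log^2P}.$$

Without flatness, no design saves more than a constant factor over the length $L=N$, at which the dictionary is invertible.

**Theorem 6 (Unrestricted mixtures).** *Fix any NPD and any block norms.*

*(a) Weak recovery of all mixtures with two hidden periods requires $L\ge N/2-4$.*

*(b) For $m\ge3$, weak recovery of all mixtures with at most $m$ hidden periods requires*

$$L\ge\Big(1-\frac1{m-1}\Big)N-\frac{CmP^2}{\log P}.$$

In particular, $(1-o(1))N$ samples are needed if the permitted number of periods tends to infinity. Moreover, no sufficient condition for BP on $S_{\mathcal T}$, including those of [1], can hold for all pairs of periods when $L<N/2-4$, whichever NPD is used.

### C. Support recovery guarantees in the presence of noise

Suppose that we observe $\tilde{\mathbf y}=\mathbf K\mathbf x+\mathbf w$. Define

$$\|\mathbf w\|_*=\max_{0\le j<L}\Big|\frac1L\sum_{n=0}^{L-1}w(n)e(-nj/L)\Big|,$$

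which is at most $\|\mathbf w\|_2/\sqrt L$. With the norms (3), let $\hat{\mathbf x}$ be any solution of

$$\min_{\mathbf z}\ \sum_{q\le P}R_q(\mathbf z_q)\quad\text{subject to}\quad\|\tilde{\mathbf y}-\mathbf K\mathbf z\|_*\le\epsilon.\tag{5}$$

Let $\hat{\mathcal T}$ be the set of maximal elements of $\{q:R_q(\hat{\mathbf x}_q)>64\kappa\Delta\epsilon\}$ under divisibility.

**Theorem 7.** *Assume the hypotheses of Theorem 2.*

*(a) (Bounded noise.) If $\|\mathbf w\|_*\le\epsilon$ and $\|\mathbf x_p\|_2>128\Delta\sqrt{\kappa P}\,\epsilon$ for all $p\in\mathcal T$, then $\hat{\mathcal T}=\mathcal T$.*

*(b) (Gaussian noise.) Let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_L)$ and $\epsilon=4\sigma\sqrt{(\log L)/L}$. Then $\hat{\mathcal T}=\mathcal T$ with probability at least $1-1/L$, provided that*

$$\min_{p\in\mathcal T}\frac{\|\mathbf x_p\|_2^2}{\sigma^2}>2^{18}\Delta^2\,\frac{\kappa P\log L}{L}.$$

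The next bound applies to all estimators, convex or not.

**Theorem 8.** *Let $P$ be large, $2\le m\le\log P$, $20\le\kappa\le P$ and $0<\sigma\le1$. Suppose that, in noise $\mathcal N(\mathbf 0,\sigma^2\mathbf I_L)$, an estimator finds $\mathcal T$ with probability at least $2/3$ for every real $y\in\mathcal Y(m,\kappa)$ with $\min_{p\in\mathcal T}\|\mathbf x_p\|_2\ge1$. Then*

$$L\ge\frac{c\,\kappa P}{\log P}\left(\frac\sigma P\right)^{1/(2m-1)}.$$

Suppose in addition that $m\to\infty$ and $\sigma\ge P^{-O(1)}$. Theorems 3(b), 7(b) and 8 then show that the minimax data length for this problem is $\kappa P^{1+o(1)}$, and that (5) with random pilots attains it.

## IV. Discussion and Conclusion

We determined the data-length exponents of block sparse recovery with NPDs. At the level of exponents, the Farey dictionary is optimal once it is paired with a suitable norm, which supports the preference for it reported in [1]. Uniform guarantees must cover mixtures of a few nearly cancelling tones, and these force a quadratic length for every design. Mixtures with many comparable harmonics can be recovered from $P^{o(1)}$ cycles of length $P$.

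The results have limitations. The constants and the dependence on $m$ are not optimized, so Theorem 3 improves on $L=N$ only for large $P$. We report no numerical experiments. The program needs a bound on $\kappa$. Theorems 4 and 6 concern sums of block norms chosen independently of the data, and do not cover reweighted, nonconvex or algebraic methods. The exact logarithmic factors, and the minimax exponent in noise for fixed $m$, are not determined here.

## Appendix A: Proof of Theorems 2 and 7

**Lemma 9.** *Let $L\ge4mP$, $|\mathcal T|\le m$ and $\theta\in S_{\mathcal T}$. There is a function $B_\theta(t)=\sum_{n=0}^{L-1}u_ne(nt)$ with the following properties.*

1. *$B_\theta(\theta)=1$, and $B_\theta=0$ on $S_{\mathcal T}\setminus\{\theta\}$.*
2. *$\sum_{j=0}^{L-1}|B_\theta(j/L)|\le4A_{\mathcal T}(\theta)$.*
3. *$\sum_{t\in\mathcal F_q}|B_\theta(t)|\le4A_{\mathcal T}(\theta)\min\{1,\gamma(q\theta)/h\}$ for all $q\in\mathbb P\setminus D_{\mathcal T}$.*

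*Proof.* For each $p\in\mathcal T$ we construct a trigonometric polynomial $G_p$ of degree at most $hp$. It equals $1$ at $\theta$, vanishes at all points $a/p\not\equiv\theta\pmod 1$, and satisfies $|G_p|\le\max\{1,\gamma(p\theta)/h\}$. There are three cases.

If $p\theta\in\mathbb Z$, take $G_p(t)=p^{-1}\sum_{n=0}^{p-1}e(n(t-\theta))$.

If $p\theta\notin\mathbb Z$ and $\gamma(p\theta)\le h$, put $k=\lceil1/(4\|p\theta\|)\rceil$. Then $1/4\le k\|p\theta\|\le1/2$, so $k\le h$ and $\beta:=\cos(2\pi kp\theta)\le0$. Take

$$G_p(t)=\frac{\cos(2\pi kp(t-\theta))-\beta}{1-\beta}.$$

Since $\beta\le0$, we have $|G_p|\le1$.

If $\gamma(p\theta)>h$, take $G_p(t)=(1-e(hpt))/(1-e(hp\theta))$. Here $h\|p\theta\|<1/2$, so the denominator has modulus at least $4h\|p\theta\|$. Hence $|G_p|\le\gamma(p\theta)/h$.

Now let $M_0=\lceil L/4\rceil$ and $F(t)=\big(\sin(\pi M_0t)/(M_0\sin\pi t)\big)^2$. This Fejér kernel has degree less than $L/4$ and mean $1/M_0$. It satisfies $F(0)=1$ and $0\le F(t)\le\min\{1,(2M_0\|t\|)^{-2}\}$. With $M=\lfloor(L-1)/2\rfloor$, set

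$$B_\theta(t)=e(M(t-\theta))\,F(t-\theta)\prod_{p\in\mathcal T}G_p(t).$$

The product of $F$ and the $G_p$ has degree less than $L/2$, so the frequencies of $B_\theta$ lie in $[0,L-1]$. Property 1 holds by construction. Also $|B_\theta(t)|\le A_{\mathcal T}(\theta)F(t-\theta)$, and property 2 follows from $\sum_jF(j/L-\theta)=L/M_0\le4$.

For property 3, note that $M_0\ge hq$. The point $a/q$ nearest to $\theta$ is at distance $\|q\theta\|/q$. If this distance is zero, the point is $\theta$ itself, which is not in $\mathcal F_q$. Otherwise it contributes at most $\min\{1,(\gamma(q\theta)/h)^2\}$ to $\sum_{t\in\mathcal F_q}F(t-\theta)$. The other points contribute at most

$$2\sum_{k\ge1}\frac{q^2}{M_0^2(2k-1)^2}\le\frac{\pi^2}{4h^2}.$$

Since $\gamma\ge1$ and $h\ge1$, the total is at most $4\min\{1,\gamma(q\theta)/h\}$. ∎

We prove the two theorems together. Assume (4) and $\|\mathbf w\|_*\le\epsilon$. Write $\langle U,\mathbf z\rangle=\sum_\theta U(\theta)z_\theta$, and $x_\theta=s_\theta|x_\theta|$ with $|s_\theta|=1$. Define

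$$U_d=2\kappa\sum_{\theta\in\mathcal F_d}\mu_d(\theta)\bar s_\theta B_\theta\quad(d\in D_{\mathcal T}),\qquad U=\sum_{d\in D_{\mathcal T}}U_d.$$

By (4) and flatness, the second term of (3) attains the maximum at $\mathbf x_d$. Thus

$$\langle U_d,\mathbf x\rangle=R_d(\mathbf x_d)\ge\frac{\kappa\|\mathbf x_d\|_1}{\phi(d)}\ge\|\mathbf x_d\|_\infty.\tag{6}$$

For $q\notin D_{\mathcal T}$, property 3 gives

$$\sum_{d\in D_{\mathcal T}}\sum_{t\in\mathcal F_q}|U_d(t)|\le8\kappa\chi_{\mathcal T}\le\tfrac12.\tag{7}$$

If $A_{\mathcal T}(\theta)>1$, then $\gamma(p\theta)>h$ for some $p\in\mathcal T$. Therefore

$$\sum_{d\in D_{\mathcal T}}\sum_{\theta\in\mathcal F_d}\mu_d(\theta)A_{\mathcal T}(\theta)\le|D_{\mathcal T}|+|\mathcal T|\chi_{\mathcal T}\le2\Delta.$$

Property 2 then gives $\sum_d\sum_j|U_d(j/L)|\le16\kappa\Delta$.

The vector $\mathbf r=\mathbf K(\hat{\mathbf x}-\mathbf x)$ has $\|\mathbf r\|_*\le2\epsilon$. Hence $r(n)=\sum_j\hat r_je(nj/L)$ with $|\hat r_j|\le2\epsilon$. Writing $U(t)=\sum_nu_ne(nt)$, we obtain

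$$|\langle U,\hat{\mathbf x}-\mathbf x\rangle|=\Big|\sum_nu_nr(n)\Big|=\Big|\sum_j\hat r_jU(j/L)\Big|\le32\kappa\Delta\epsilon.\tag{8}$$

The same bound holds for each $U_d$.

Let $\mathcal E=\sum_{q\notin D_{\mathcal T}}R_q(\hat{\mathbf x}_q)$. By property 1, (7), the optimality of $\hat{\mathbf x}$ and (6),

$$\operatorname{Re}\langle U,\hat{\mathbf x}\rangle\le\sum_{d\in D_{\mathcal T}}R_d(\hat{\mathbf x}_d)+\frac{\mathcal E}2\le\sum_qR_q(\mathbf x_q)-\frac{\mathcal E}2=\langle U,\mathbf x\rangle-\frac{\mathcal E}2.$$

Hence (8) gives $\mathcal E\le64\kappa\Delta\epsilon$.

If $\epsilon=0$, then $\hat{\mathbf x}$ is supported on $S_{\mathcal T}$ and $\mathbf r=\mathbf 0$. For $\theta\in S_{\mathcal T}$ we get $\hat x_\theta-x_\theta=\langle B_\theta,\hat{\mathbf x}-\mathbf x\rangle=0$. This proves Theorem 2.

For general $\epsilon$ and $p\in\mathcal T$, applying (6)–(8) to $U_p$ gives

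$$R_p(\mathbf x_p)\le R_p(\hat{\mathbf x}_p)+\mathcal E/2+32\kappa\Delta\epsilon\le R_p(\hat{\mathbf x}_p)+64\kappa\Delta\epsilon.$$

By (6), $R_p(\mathbf x_p)^2\ge\kappa\|\mathbf x_p\|_1\|\mathbf x_p\|_\infty/P\ge\kappa\|\mathbf x_p\|_2^2/P$. Under the hypothesis of Theorem 7(a), it follows that $R_p(\mathbf x_p)>128\kappa\Delta\epsilon$. The thresholded set therefore contains $\mathcal T$ and is contained in $D_{\mathcal T}$, so its maximal elements form $\mathcal T$.

For Theorem 7(b), the real and imaginary parts of each coefficient in $\|\mathbf w\|_*$ are Gaussian with variance at most $\sigma^2/L$. Thus $\Pr(\|\mathbf w\|_*>\epsilon)\le4L\exp(-\epsilon^2L/(4\sigma^2))=4L^{-3}\le1/L$, and part (a) applies. ∎

## Appendix B: Proof of Theorem 3

Let $\theta$ be uniform on $\mathcal F_d$, with $d\le P$. We claim that, for every $q\le P$,

$$\gamma(q\theta)\le P,\qquad\mathbb E\,\gamma(q\theta)\le\ell.\tag{9}$$

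Put $d'=d/\gcd(d,q)$. If $d'=1$, then $\gamma(q\theta)=1$. Otherwise $q\theta$ modulo $1$ is uniform on $\mathcal F_{d'}$, because reduction of units from modulus $d$ to modulus $d'$ is a surjective homomorphism. Then $\gamma(q\theta)\le d'/2$, and its mean is at most $\phi(d')^{-1}\sum_{k\le d'/2}d'/k\le\ell$. This proves (9).

In both parts of the theorem, $L\ge4mP$, and hence $h\ge L/(8mP)$.

*(a)* The second condition in (4) is immediate. For $\theta\in S_{\mathcal T}$, some $p\in\mathcal T$ has $p\theta\in\mathbb Z$, so at most $m-1$ factors of $A_{\mathcal T}(\theta)$ exceed $1$. Separating the cases $A_{\mathcal T}(\theta)=1$ and $A_{\mathcal T}(\theta)>1$ gives

$$A_{\mathcal T}(\theta)\min\Big\{1,\frac{\gamma(q\theta)}h\Big\}\le\frac{\gamma(q\theta)}h+\sum_{p\in\mathcal T}\Big(\frac{\gamma(p\theta)}h\Big)^{m-1}.$$

By (9),

$$\chi_{\mathcal T}\le\frac{\Delta\ell}h+\frac{m\Delta\ell P^{m-2}}{h^{m-1}}.$$

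The hypothesis gives $h\ge32m\Delta\ell P(\kappa/P)^{1/(m-1)}\ge32m\Delta\ell\kappa$. Each of the two terms is therefore at most $1/(32\kappa)$.

*(b)* Since $J\le33\kappa\log P$, the hypothesis gives $m\Delta J\ell/h\le\eta$. We consider only the pilots of blocks in $D_{\mathcal T}$, and exclude three events.

First, by (9), Markov's inequality and a union bound, the probability that some pilot has $A_{\mathcal T}(\theta)>1$ is at most $m\Delta J\ell/h\le\eta$.

Second, let $Z_q$ be the sum of $\min\{1,\gamma(q\theta)/h\}$ over the pilots. Its terms are independent and lie in $[0,1]$, and $\mathbb EZ_q\le\Delta J\ell/h\le1$. Hence $\mathbb E\exp(Z_q)\le\exp(\mathrm e-1)<6$. It follows that $\Pr(\max_qZ_q>2\log P)\le6/P$. Outside these two events,

$$\chi_{\mathcal T}=\max_q Z_q/J\le1/(16\kappa).$$

Third, suppose $\mathbf x_d\ne0$. The $J$ values $|x_\theta|/\|\mathbf x_d\|_\infty$ at the pilots of block $d$ are independent, lie in $[0,1]$, and have mean at least $1/\kappa$. By the Chernoff bound, their sum is below half its expectation with probability at most $\exp(-J/(8\kappa))\le P^{-4}$. A union bound over $d$ completes the proof. ∎

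## Appendix C: Two Lemmas for the Converse Bounds

A *sample functional* is a map $u(z)=\operatorname{Re}\sum_{n=0}^{L-1}u_nz(n)$ on $\mathcal V$. For a nonempty set $E\subseteq\mathbb P$ that is closed under taking divisors, put

$$\mathcal V_E=\bigoplus_{d\in E}\mathcal N_d=\sum_{d\in E}\mathcal V_d,\qquad z^E=\sum_{q\notin E}\Pi_qz,\qquad\Omega_E(z)=\Omega(z^E).$$

Call $y_0\in\mathcal V_E$ *smooth* if the restriction of $\Omega$ to $\mathcal V_E$, viewed as a real space, is differentiable at $y_0$. By convexity, almost every point is smooth. For $E=\{1\}$, the constant sequence $1$ is smooth for all norms.

**Lemma 10.** *Let $y_0\in\mathcal V_E$ be smooth and $v\in\mathcal V$. If both $y_0+v^E$ and $y_0-v^E$ are weakly recovered, then some sample functional satisfies $|u|\le\Omega_E$ on $\mathcal V$ and $u(v)=\Omega_E(v)$.*

*Proof.* By duality for (2), there are sample functionals $u_\pm$ with $|u_\pm|\le\Omega$ and

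$$u_\pm(y_0\pm v^E)=\Omega(y_0)+\Omega(v^E).$$

This forces $u_\pm(y_0)=\Omega(y_0)$ and $u_\pm(v^E)=\pm\Omega(v^E)$. The restrictions of $u_+$ and $u_-$ to $\mathcal V_E$ are subgradients at a smooth point, so they coincide. Thus $u=(u_+-u_-)/2$ satisfies $u(z)=u(z^E)$ for all $z$, and both claims follow. ∎

Our test signals are

$$g_\theta^H(n)=\sum_{k=1}^H\cos\big(2\pi k(n-\lfloor L/2\rfloor)\theta\big),\qquad g_\theta=g_\theta^1.$$

For a sample functional $u$, the value $u(g^H_\theta)$ is a real polynomial in $t=\cos2\pi\theta$ of degree at most $H\lfloor L/2\rfloor$. The next lemma limits such polynomials under an arbitrary envelope.

**Lemma 11.** *Let $t_1<\dots<t_M$ be real and $b_1,\dots,b_M>0$. Let $\mathcal B$ be the set of real polynomials $f$ of degree less than $\nu$ with $|f(t_j)|\le b_j$ for all $j$.*

*(a) Call a window $W$ of $s\ge2$ consecutive indices resolved if some $f\in\mathcal B$ has $f(t_j)=(-1)^jb_j$ on $W$. At most $\nu s/(s-1)$ windows are resolved.*

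*(b) There is a set $Z\subset\mathbb R$ with $|Z|\le2\nu$ and the following property. If $t_j$ is at distance at least $\rho>0$ from $Z$, and $f\in\mathcal B$ has $s\ge1$ distinct zeros within distance $\delta\le\rho/2$ of $t_j$, then*

$$|f(t_j)|\le2(2\delta/\rho)^s\,b_j.$$

*Proof.* If $M<\nu$, both parts are trivial, with $Z=\{t_1,\dots,t_M\}$. Otherwise we use Chebyshev's alternation theorem [14]: the monic polynomial of degree $\nu-1$ that minimizes $\max_j|Q(t_j)|/b_j$ attains this maximum, with alternating signs, at $\nu$ of the points. Rescale $Q$ so that the maximum is $1$.

The $\nu-1$ zeros of $Q$ are real and simple, and split the line into $\nu$ intervals. In each interval choose the leftmost index with $|Q(t_j)|=b_j$. Let $I$ be the set of these $\nu$ indices.

*(a)* We claim that each resolved window has $|W\cap I|\ge s-1$. Suppose instead that $|W\cap I|\le s-2$, and let $f$ resolve $W$. For either $\varepsilon=\pm1$, the polynomial $Q-\varepsilon f$ weakly has the sign of $Q$ on $I$, and weakly has the sign of $-\varepsilon f$ on $W$.

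Choose $\varepsilon$ so that these signs alternate along the indices of $I$ to the left of $W$, followed by $W$. Append the indices of $I$ to the right of $W$, omitting the first if necessary. This gives at least $\nu-(s-2)+s-1=\nu+1$ points of weak alternation.

The divided difference of $Q-\varepsilon f$ on the first $\nu+1$ of these points is zero, and all its terms have the same weak sign. Hence each term vanishes, and $Q=\varepsilon f$. But then $Q$ touches the envelope with alternating signs on $W$. Every index of $W$ except the first is thus leftmost in its interval and belongs to $I$. This contradiction proves the claim. Each index lies in at most $s$ windows, so (a) follows.

*(b)* Let $V(t)=\prod_{i\in I}(t-t_i)$, and let $Z$ be the set of zeros of $QV$. After changing the sign of $Q$ if necessary,

$$\Phi(t):=\frac{Q(t)}{V(t)}=\sum_{i\in I}\frac{a_i}{t-t_i},\qquad a_i=\frac{b_i}{|V'(t_i)|}>0.$$

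Put $t=t_j$. Let $\psi$ be the monic polynomial with the $s$ given zeros. Then $|\psi(t)|\le\delta^s$ and $|\psi(t_i)|\ge(|t-t_i|/2)^s$ for $i\in I$. Lagrange interpolation of the polynomial $f/\psi$ on $I$ gives

$$\Big|\frac{f(t)}{V(t)}\Big|\le\sum_{i\in I}\frac{a_i|\psi(t)|}{|t-t_i|\,|\psi(t_i)|}\le\frac{(2\delta)^s}{\rho^{s-1}}\sum_{i\in I}\frac{a_i}{(t-t_i)^2}=\frac{(2\delta)^s}{\rho^{s-1}}|\Phi'(t)|.$$

The zeros and poles of $\Phi$ interlace. In $\Phi'(t)/\Phi(t)=\sum_{z\in Z}\pm(t-z)^{-1}$, the terms on each side of $t$ therefore alternate in sign and decrease in size. Hence $|\Phi'(t)|\le2|\Phi(t)|/\rho$. We conclude that $|f(t)|\le2(2\delta/\rho)^s|Q(t)|\le2(2\delta/\rho)^sb_j$. ∎

## Appendix D: Proof of Theorem 6

For a set $E$ chosen below, list in order the fractions $\theta_j\in(0,1/2)$ whose denominators lie in $\mathbb P\setminus E$. Apply Lemma 11 to the points $\cos2\pi\theta_j$, with $b_j=\Omega_E(g_{\theta_j})>0$ and $\nu=\lfloor L/2\rfloor+1$.

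Call a window $W$ *admissible* if, for any two of its fractions, the greatest common divisor of their denominators lies in $E$. Its signals $g_{\theta_j}$ then use disjoint blocks outside $E$. So $v=\sum_{j\in W}(-1)^jg_{\theta_j}$ has $\Omega_E(v)=\sum_{j\in W}b_j$. If $y_0$ is smooth and $y_0\pm v^E$ are weakly recovered, the functional of Lemma 10 must satisfy $u(g_{\theta_j})=(-1)^jb_j$ on $W$. Thus $W$ is resolved.

*(a)* Take $E=\{1\}$, $y_0=1$ and $s=2$. There are $N/2-1$ points. Consecutive Farey fractions have coprime denominators, so all $N/2-2$ windows are admissible. Each test signal has two hidden periods. Lemma 11(a) gives $N/2-2\le2\nu\le L+2$.

*(b)* Let $B$ be the largest integer with $p_0=\operatorname{lcm}(1,\dots,B)\le P$. Chebyshev's estimates give $B\ge c\log P$. Let $E$ be the set of divisors of $p_0$, and take $s=m-1$. There are $N/2-O(P)$ points.

Choose a smooth $y_0\in\mathcal V_{p_0}$ such that each of the finitely many test signals has a nonzero Fourier block $p_0$. Almost every $y_0$ qualifies. The hidden periods of a test signal are then among $p_0$ and the $s$ denominators in its window, so there are at most $m$ of them.

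For distinct fractions $a/q$ and $a'/q'$,

$$\gcd(q,q')\le|aq'-a'q|\le P^2\,|a/q-a'/q'|.$$

A window of diameter at most $B/P^2$ in $\theta$ is therefore admissible. The diameters of all windows sum to at most $s/2$, so at most $sP^2/(2B)$ windows are inadmissible. Lemma 11(a) yields

$$\frac L2+1\ge\Big(1-\frac1s\Big)\Big(\frac N2-O(P)-\frac{sP^2}{2B}\Big),$$

which proves (b). ∎

## Appendix E: Proof of Theorem 4 and Corollary 5

Let $\Theta$ be the set of fractions in $[1/8,3/8]$ whose denominators are primes in $(P/2,P]$. For large $P$, each such prime contributes at least $P/10$ fractions. By the prime number theorem,

$$|\Theta|\ge\frac{P^2}{30\log P}.$$

For $20\le\kappa\le P$, put $H=\lceil P/(2\kappa)\rceil$. Then $H\le P/20$ and $H\le P/\kappa$. A Fourier block with exactly $2H$ nonzero coefficients, all of equal magnitude, has peak-to-mean ratio strictly below $\kappa$. In particular, $g^H_\theta$ is $\kappa$-flat for $\theta\in\Theta$. We abbreviate $\Omega_{\{1\}}$ to $\Omega_1$.

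### Proof of Theorem 4(b)

At most $P/4$ pairs of consecutive points of $\Theta$ have equal denominators. For any other consecutive pair $\theta,\theta'$, put $v=g_\theta^H-g_{\theta'}^H$. The signals $1\pm v^{\{1\}}$ lie in $\mathcal Y(2,\kappa)$ and do not depend on the norms. With probability at least $1/3$, both are weakly recovered.

In that event, as in Appendix D, the pair is resolved for the envelope $b_\theta=\Omega_1(g^H_\theta)$ and $\nu=H\lfloor L/2\rfloor+1$. Lemma 11(a) holds for every realization of the norms. Taking expectations gives

$$\tfrac13\big(|\Theta|-1-P/4\big)\le HL+2.$$

Since $H\le P/\kappa$, the result follows. ∎

### Proof of Theorem 4(a) and Corollary 5

We may assume that $L\le c_0P^2/(m\log^2P)$ for a small absolute constant $c_0$, since otherwise both results hold. Put $s=m-1$.

*Step 1: good frequencies.* Let $t_1<t_2<\cdots$ be the points $\cos2\pi\theta$ with $\theta\in\Theta$. They are at least $4/P^2$ apart, and two points with the same denominator are at least $4/P$ apart. Let $Z$ be the set given by Lemma 11(b) for $b_\theta=\Omega_1(g_\theta)$ and $\nu=\lfloor L/2\rfloor+1\le L$. Set

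$$\delta=\frac{16s}{|\Theta|},\qquad\rho=\frac{|\Theta|}{8LP^2},\qquad\xi=\frac{2\delta}\rho\le\frac{CsL\log^2P}{P^2}.\tag{10}$$

Our assumptions give $\xi\le1$ and $\delta<4/P$.

Call $t_j$, and its frequency, *good* if it is at distance at least $\rho$ from $Z$ and $t_{j+s}-t_j\le\delta$. The first requirement excludes at most $2L(\rho P^2/2+1)=|\Theta|/8+2L$ points. Since $\sum_j(t_{j+s}-t_j)\le2s$, the second excludes at most $|\Theta|/8+s$ points. Hence at least half of the points are good.

*Step 2: derivatives at good frequencies are small.* Suppose that every member of $\mathcal Y(m,\kappa)$ is weakly recovered, where in this step only $\kappa\ge2$ is needed. Let $\theta$ be good, with denominator $q$, and let $\theta\in\Gamma\subseteq\mathcal F_q\cap(0,1/2)$. For $\boldsymbol\alpha\in\mathbb R^\Gamma$, put

$$v=\sum_{\vartheta\in\Gamma}\alpha_\vartheta g_\vartheta,\qquad\Psi(\boldsymbol\alpha)=\Omega_1(v).$$

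We claim that if $v$ is $\kappa$-flat and $\Psi$ is differentiable at $\boldsymbol\alpha$, then

$$\Big|\frac{\partial\Psi}{\partial\alpha_\theta}(\boldsymbol\alpha)\Big|\le2\xi^s\,b_\theta.\tag{11}$$

Let $t_j=\cos2\pi\theta$, and let $E$ consist of $1$ and the denominators associated with $t_{j+1},\dots,t_{j+s}$. Since $\delta<4/P$, we have $q\notin E$. Choose a smooth $2$-flat $y_0\in\mathcal V_E$. Such points exist near the sum of the impulse trains whose periods are the primes in $E$.

The sequence $v^E$ differs from $v$ by a constant, so $y_0\pm v^E\in\mathcal Y(m,\kappa)$. Lemma 10 gives a functional $u$ with $|u|\le\Omega_E\le\Omega_1$ and $u(v)=\Omega_E(v)=\Omega_1(v)$. Hence $(u(g_\vartheta))_{\vartheta\in\Gamma}$ is a subgradient of $\Psi$ at $\boldsymbol\alpha$, and so equals the gradient. Moreover, $u$ vanishes on $\mathcal V_E$, so its polynomial vanishes at $t_{j+1},\dots,t_{j+s}$. Lemma 11(b) gives (11).

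*Step 3: some derivative is large.* Let $\kappa\ge20$. Some prime $q$ has at least $P/20\ge H$ good frequencies. Let $\Gamma$ consist of $H$ of them, and let $\theta^*$ attain $b^*=\max_{\vartheta\in\Gamma}b_\vartheta$. By the triangle inequality, one of the two signals

$$g_{\theta^*}\pm\sum_{\vartheta\in\Gamma\setminus\{\theta^*\}}g_\vartheta$$

has $\Omega_1\ge b^*$. Its peak-to-mean ratio is strictly below $\kappa$. A small perturbation of its coefficients gives a point of differentiability $\boldsymbol\alpha$ at which $v$ is $\kappa$-flat, $\|\boldsymbol\alpha\|_\infty\le2$ and $\Psi(\boldsymbol\alpha)\ge b^*/2$.

By homogeneity, $\Psi(\boldsymbol\alpha)=\sum_\vartheta\alpha_\vartheta\,\partial\Psi/\partial\alpha_\vartheta$. So some $\theta\in\Gamma$ has $|\partial\Psi/\partial\alpha_\theta|\ge b_\theta/(4H)$. By (11),

$$\xi^s\ge\frac1{8H}\ge\frac\kappa{8P}.$$

Together with (10), this proves Theorem 4(a).

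For Corollary 5, take any good $\theta$, with denominator $q$, and let $\Gamma=\mathcal F_q\cap(0,1/2)$. Here $\Psi(\boldsymbol\alpha)=b_\theta\|\boldsymbol\alpha\|_r$. At the all-ones vector, $v$ is $1$-flat and each partial derivative equals $b_\theta|\Gamma|^{1/r-1}\ge b_\theta P^{1/r-1}$. Then (11) gives $2\xi^s\ge P^{1/r-1}$, and (10) completes the proof. ∎

## Appendix F: Proof of Theorem 8

Keep $\Theta$ and $H$ from Appendix E, and put $k=2m-1$. By averaging, some $2m$ consecutive points $\theta_1,\dots,\theta_{2m}$ of $\Theta$ lie in an interval of length $\delta=k/|\Theta|<1/P$. Their denominators are distinct primes. Set

$$\alpha_i=\frac{\delta^k}{\prod_{j\ne i}(\theta_i-\theta_j)},\qquad y=\sqrt{\tfrac2H}\sum_{i\le m}\alpha_ig^H_{\theta_i},\qquad y'=-\sqrt{\tfrac2H}\sum_{i>m}\alpha_ig^H_{\theta_i}.$$

Both signals are real and lie in $\mathcal Y(m,\kappa)$. Their sets of hidden periods are disjoint, and their components have powers $\alpha_i^2\ge1$.

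For $0\le n<L$, the $k$-th derivative of $g^H_\theta(n)$ in $\theta$ has modulus at most $H(\pi HL)^k$. The mean value theorem for divided differences and the bound $k!\ge(k/\mathrm e)^k$ give

$$|y(n)-y'(n)|\le\sqrt{2H}\,\frac{(\pi HL\delta)^k}{k!}\le\sqrt{2H}\,\zeta^k,\qquad\zeta:=\frac{\mathrm e\pi HL}{|\Theta|}.$$

If $\zeta>1$, then $L\ge c\kappa P/\log P$ and we are done. Otherwise $2HL\le|\Theta|\le P^2$, so $\|\mathbf y-\mathbf y'\|_2\le P\zeta^k$.

The total variation distance between the two laws of $\tilde{\mathbf y}$ is at most $\|\mathbf y-\mathbf y'\|_2/(2\sigma)$. Success with probability $2/3$ on both signals forces this distance to be at least $1/3$. Hence $\zeta^k\ge2\sigma/(3P)$. The theorem follows from $H\le P/\kappa$ and $|\Theta|\ge P^2/(30\log P)$. ∎
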